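\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}{\LARGE Is Local Over-parameterization the Only Way Phylogenetic Mixtures Can Mimic One Another?}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.4in}

{\bfseries Abstract--}
A mixture of Markov processes on trees can produce exactly the same site pattern distribution as a different mixture, or as an unmixed process on another tree. Allman, Rhodes, and Sullivant showed that such mimicking can be built on a small core tree and then extended to many taxa, and asked whether it can arise in any other way. We show that it cannot, provided the extension may insert common segments as well as attach common subtrees. Every indecomposable coincidence among $m$ classes comes from a core with $O(m\log m)$ vertices, outside of which all classes have the same topology and the same numerical parameters. This holds for arbitrary binary trees, any number of states, and all nonsingular transition matrices that are positive on internal edges. The bound is optimal up to the logarithm.

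For time-reversible models of DNA or protein evolution more is true. A mixture whose classes have their own rate matrices, branch lengths, and trees cannot mimic an unmixed model on a different tree unless the number of classes is at least proportional to the number $n$ of taxa. Below that size, mixtures with distinct rate matrices are identifiable at every parameter value, apart from the branch lengths of equal-input classes. The linear order is best possible for identifiability, and $O(n^2)$ reversible classes can mimic a wrong tree.

\newpage

\section*{}

Mixture models let different sites of an alignment evolve under different processes. In models now used for data analysis, each class of sites may have its own branch lengths and rate matrix \citep{Crotty2020}, or even its own tree \citep{Wong2024}. This flexibility has a known cost. Under the two-state symmetric model, two classes on one tree can reproduce the distribution of a single class on another \citep{Matsen2007,StefVig2007}, and then no amount of data can tell the two explanations apart.

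\citet{ARS2012} traced these examples to what they named \emph{local over-parameterization}. On a quartet tree a mixture easily has more parameters than the data can determine, so coincidences are to be expected. Attaching the same subtrees, with the same parameters, to the leaves of every class turns a coincidence on four taxa into one on any number. The resulting classes are identical on almost all of the tree, which is biologically implausible. Those authors argued on this basis that mimicking should rarely matter. They stressed, however, that they had not excluded other mechanisms, and left this as an open problem.

Here we solve that problem for binary trees. We describe all coincidences between mixtures, with no assumption that parameters are generic, and find that each is local. We then show that if every class follows a time-reversible process, a bounded number of classes cannot mimic a wrong tree on many taxa at all.

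\subsection*{Generic identifiability}

Most positive results on mixtures hold for generic parameters, that is, outside an unspecified set of smaller dimension. \citet{Allman2006} identified the tree in this sense for small single-tree mixtures. \citet{RhodSull2012} identified all parameters of general Markov mixtures with exponentially many classes, provided the trees share a suitable vertex, and \citet{Kagy2025} extended this to several equivariant models. Unrelated trees have been handled for two or three group-based classes \citep{APRS2011,Long2015}, and profile mixtures by \citet{Yourdkhani2021}. By a different route, \citet{Mossel2012} showed that typical mixtures of large trees are identifiable.

These theorems do not say what the exceptions look like. Yet mimicking concerns precisely the exceptions, since an unmixed model is a very special point of a mixture model.

\subsection*{Results for all parameter values}

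Much less is known without genericity. \citet{Matsen2008} proved that a two-class, single-tree mixture under the two-state symmetric model can mimic only trees one nearest neighbor interchange (NNI) away. \citet{ARS2012} proved that, with $\kappa$ states, $\kappa-1$ classes on a binary tree cannot mimic another binary tree. For DNA this covers three classes, however many taxa there are. Any number of classes can be handled for models with suitable linear invariants, such as the Jukes-Cantor and Kimura 2-parameter models \citep{StefVig2007,ARS2012}, but the general time-reversible (GTR) model is not among them.

The closest relative of our main theorem lies outside phylogenetics. The splitting theorem of \citet{Lovitz2023} implies that a minimal linearly dependent set of $m$ product tensors varies in at most $m-2$ factors. Our result is an analog for Markov processes on trees, where the natural factors are hidden and are arranged differently in each class. The proof eliminates classes one by one with linear functionals on small sets of taxa. This is the substitution method of algebraic complexity, used for sums of branching programs by \citet{Gurjar2017}. The new point is to choose the functionals so that they do not interfere with each other. The two kinds of common structure that emerge are numerical versions of the subtree and chain reductions of \citet{Allen2001}.

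\section*{Phylogenetic Mixture Models}

Let $X$ be a set of $n\ge4$ taxa, and let characters have $\kappa\ge2$ states. All trees are unrooted and binary, with leaf set $X$.

A \emph{class} consists of a tree $T$, a strictly positive state distribution at an internal vertex chosen as root, and a Markov matrix on each edge. We call the class \emph{regular} if all these matrices are nonsingular and those on internal edges have positive entries. The root can be moved by Bayes' rule without affecting regularity. For a leaf $a$, we write $M_a$ for the matrix on its pendant edge. Its row $M_a(z)$ is the distribution at $a$ given state $z$ at the adjacent vertex.

Regularity is a mild condition. It holds for every continuous-time process with irreducible rate matrices, finite branch lengths, and positive internal branch lengths, even if the process changes across the tree \citep[Lemma 1]{ARS2012}. We use the same letter $P$ for a class and for its distribution of site patterns.

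A \emph{mixture} is a convex combination of classes with positive weights. The classes may be on different trees. If two mixtures have the same distribution, subtracting one from the other gives an \emph{identity}
\begin{equation}\label{eq:identity}
a_1P_1+a_2P_2+\cdots+a_mP_m=0,\qquad\text{all } a_c\ne0 .
\end{equation}
The identity is \emph{indecomposable} if no nonempty proper subsum vanishes. The terms of any identity can be partitioned into indecomposable identities, so it is enough to understand these.

A class is \emph{reversible} if it follows the GTR model. Thus one irreducible, time-reversible rate matrix $Q$ acts on the whole tree, the root distribution is its stationary distribution $\pi$, and all branch lengths are positive and finite. Rate matrices are normalized, so proportional ones are regarded as equal. We call $Q$ \emph{equal-input} if it is proportional to $\mathbf 1\pi-I$, as in the Jukes-Cantor and F81 models.

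\section*{Results}

\subsection*{Local Over-parameterization}

We first say what it means for classes to agree on part of a tree.

\begin{defn}
A \emph{piece} of a tree is either a component left by deleting one edge, or the middle component left by deleting two nonadjacent edges. Its one or two \emph{ports} are its vertices incident to the deleted edges. In particular, a single leaf is a piece, and is its own port. In a given class, the \emph{law} of a piece is the conditional distribution of the states at its vertices given the states at its ports.

A \emph{common decomposition} of several classes is a choice, in each of their trees, of $p$ vertex-disjoint pieces covering all leaves, such that the $j$th pieces of all classes are isomorphic and have the same law. The isomorphisms must fix taxa and match ports, and states at internal vertices may be renamed.
\end{defn}

Given a common decomposition, shrink each one-port piece to its port and each two-port piece to an edge. This leaves in each class a \emph{core} tree with at most $4p$ vertices. The cores may differ in both topology and parameters. Let $\bar P_c$ be the joint distribution of the states at all ports in class $c$.

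\begin{prop}\label{prop:lift}
For regular classes with a common decomposition, and any real numbers $a_c$, we have $\sum_c a_cP_c=0$ if, and only if, $\sum_c a_c\bar P_c=0$.
\end{prop}

\begin{proof}
Given the port states, the pieces are independent and follow their laws. Hence $P_c=(\Phi_1\otimes\cdots\otimes\Phi_p)\bar P_c$, where the linear map $\Phi_j$ sends a distribution on the ports of piece $j$ to the resulting distribution on its leaves, and does not depend on $c$. For each port, choose a leaf of the piece reached from that port without using an edge of the path between the ports. Marginalizing $\Phi_j$ to the chosen leaves gives a nonsingular matrix, or a Kronecker product of two such matrices. So each $\Phi_j$ is injective.
\end{proof}

When all pieces have one port, passing from the cores to the full trees is the fusion construction of \citet{ARS2012}. Two-port pieces allow a common segment, carrying any number of taxa, to be inserted between two parts of the core. Our main result is that these two operations, applied to small cores, account for everything.

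\begin{thm}\label{thm:local}
There is an absolute constant $C_1$ such that the classes in any indecomposable identity among $m$ regular classes have a common decomposition into at most $C_1m\log m$ pieces.
\end{thm}

Theorem \ref{thm:local} and Proposition \ref{prop:lift} together give a necessary and sufficient condition. Two mixtures agree exactly when their classes can be sorted into groups so that each group, say of size $m$, is obtained from an identity on cores of size $O(m\log m)$ by restoring common pieces. The size of the cores depends neither on the number of taxa nor on the number of states. When the mimicked model is unmixed, there is only one group.

\begin{cor}\label{cor:unmixed}
If a mixture of $r$ regular classes, on any trees, has the distribution of a single regular class, then all $r+1$ classes have a common decomposition into at most $C_1(r+1)\log(r+1)$ pieces.
\end{cor}

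\begin{proof}
The identity has only one negative coefficient. If it split into two vanishing subsums, one would have only positive terms, which is impossible.
\end{proof}

Thus on a large tree a mimicking mixture is homogeneous almost everywhere, and the mimicked model correctly reports both the topology and the substitution process outside the core.

Two-port pieces cannot be omitted from the theorem. Take a caterpillar tree and one leaf in each of its two cherries. Perturb the two pendant matrices by small opposite amounts, independently of each other. The four resulting classes average to the original one. No cherry has a common law, so a decomposition into one-port pieces needs $n$ of them.

Nor can internal edges of length zero be allowed. On a star tree, a mixture of two classes is a sum of $2\kappa$ product distributions. Regrouping these gives two new classes with the same mixture, and in general the four classes share no pendant matrix.

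\subsection*{Time-reversible Mixtures}

A reversible class uses one rate matrix throughout its tree, so two such classes that agree on a small piece must have the same rate matrix. Combined with Theorem \ref{thm:local}, this gives the next statement for $n$ of order $m\log m$. A more direct argument removes the logarithm.

\begin{thm}\label{thm:gtr}
There is an absolute constant $C_2$ with the following property. Suppose two mixtures of reversible classes, on any trees and with $m$ classes between them, have the same distribution on $n\ge C_2m$ taxa. Then for every rate matrix $Q$, the weighted sum of the classes with rate matrix $Q$ is the same in both mixtures.
\end{thm}

In particular, the rate matrices and their total weights are determined. When a rate matrix is used by only one class, we can also recover that class.

\begin{cor}\label{cor:gtr}
Let $\kappa\ge4$, and suppose the classes of the first mixture in Theorem \ref{thm:gtr} have pairwise different rate matrices. Then every class of the second mixture has the rate matrix and the tree of some class of the first, and the classes matched to a given one have its weight in total. They also have its branch lengths, unless its rate matrix is equal-input.

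In particular, a mixture of at most $n/C_2-1$ reversible classes cannot mimic an unmixed reversible model unless all of its classes are on the tree of that model.
\end{cor}

Nothing is assumed about the second mixture except its size. Its classes may share rate matrices, and its branch lengths may be arbitrarily short or long. The corollary replaces the bound of three classes for DNA by one growing linearly with the number of taxa, and applies to multitree mixtures as well. It is false for $\kappa=2$, by the examples of \citet{Matsen2007}.

\subsection*{Mixtures with Many Classes}

Generic identifiability can hold for exponentially many classes, and one might hope for the same here. Our last result shows that this is too much to ask when all parameter values are considered.

\begin{thm}\label{thm:sharp}
Let $\kappa\ge3$ and $n\ge5$.
\begin{enumerate}[(a)]
\item On any tree there are two mixtures, of $n$ and $n-1$ reversible classes, that have the same distribution although all $2n-1$ rate matrices are different.
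\item If $T$ and $T'$ differ by an NNI move, then some unmixed reversible model on $T$ has the same distribution as a mixture of at most $4\kappa^5n^2$ reversible classes, all on $T'$.
\end{enumerate}
\end{thm}

By part (a), the linear bound in Theorem \ref{thm:gtr} has the correct order. The same example contains an indecomposable identity with $m\le2n-1$ classes whose only common pieces are single leaves (see Lemma \ref{lem:rate}). It therefore needs $n>m/2$ pieces, so Theorem \ref{thm:local} is optimal up to its logarithmic factor.

\section*{Conclusion}

Mimicking among regular classes has a single cause. All heterogeneity in an indecomposable identity is confined to a core whose size is nearly linear in the number of classes. A mixture with few classes that vary throughout a large tree therefore cannot be mistaken for an unmixed process. This was previously expected to hold with probability one, and is now known to hold without exception. For reversible classes on enough taxa, even local mimicking of a wrong tree is excluded.

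Several gaps remain. We do not know whether the logarithm in Theorem \ref{thm:local} is needed. The least number of reversible DNA classes that can mimic a wrong tree lies between constant multiples of $n$ and $n^2$, and we have not determined its order. Corollary \ref{cor:gtr} does not separate classes of the first mixture that share a rate matrix, and invariable sites are not regular, so they are not covered. Finally, our constants are far too large to certify an analysis of an actual data set. The theorems give the structure of the exceptions and the orders of growth, and useful numerical bounds will require more economical arguments.

\section*{Appendix: Mathematical Arguments}

Put $V=\rr^\kappa$, and regard distributions as tensors in $V^{\otimes X}$.

\begin{defn}
For a tensor $S$ and a set $Y$ of taxa, $U_S(Y)\subseteq V^{\otimes Y}$ is the column space of the flattening of $S$ whose rows are indexed by the states at $Y$. Equivalently, it is the smallest subspace $U$ with $S\in U\otimes V^{\otimes(X\setminus Y)}$.

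A \emph{functional on $Y$} is a linear functional $\theta$ on $V^{\otimes Y}$. Applying it to $S$ gives a tensor $\theta S$ on the remaining taxa, which is zero exactly when $\theta$ vanishes on $U_S(Y)$.
\end{defn}

We use two elementary facts without comment. For disjoint $Y$ and $W$, we have $U_S(Y\cup W)\subseteq U_S(Y)\otimes U_S(W)$. Also, if $U_{S'}(Y)\subseteq U_S(Y)$, then the same inclusion holds for every subset of $Y$.

For a set $F$ of vertices of $T$, let $\partial F$ be the set of edges with exactly one end in $F$. The parsimony score $\ell_T(Y)$ is the minimum of $|\partial F|$ over all $F$ whose set of leaves is $Y$. If a vector $\lambda_a\in\rr^\kappa$ is given for each taxon $a$, we write $\lambda_A$ for the functional $\bigotimes_{a\in A}\lambda_a$ on $A$.

\begin{lemma}\label{lem:rank}
Let $P$ be a regular class on $T$.
\begin{enumerate}[(a)]
\item For every $Y\subseteq X$, $\dim U_P(Y)=\kappa^{\ell_T(Y)}$.
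\item If all $\lambda_a$ have positive entries and $|X\setminus A|\ge3$, then $\lambda_AP$ is a positive multiple of a regular class on the induced tree $T|_{X\setminus A}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Theorem 1 of \citet{Snyman2021}; see also \citet{CFS2011}. It is stated there for a positive root distribution and nonsingular, positive matrices on all edges. Replacing a pendant matrix by another nonsingular one does not change the rank of any flattening, so it holds for regular classes.

For (b), summing over the states in a removed subtree produces a positive vector at its point of attachment. Each edge of the induced tree thus carries a product of the original edge matrices and positive diagonal matrices. This product is nonsingular and nonnegative, and is positive if the edge is internal. Normalizing from the leaves toward a root gives regular Markov parameters.
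\end{proof}

\medskip

To prove Theorem \ref{thm:local}, we first show that common pieces can be recognized from the spaces $U_P(Y)$ for small $Y$. A \emph{cherry} is a pair of leaves with the same neighbor. A \emph{chain} is a sequence of leaves whose neighbors are distinct and form a path in that order. A \emph{window} is a cherry or a chain of five leaves.

\begin{lemma}\label{lem:window}
Let $P$ and $P'$ be regular classes on $T$ and $T'$. Say that $P'$ \emph{fits} $Y$ if $U_{P'}(Y)\subseteq U_P(Y)$.
\begin{enumerate}[(a)]
\item If $P'$ fits a cherry of $T$, then it is a cherry of $T'$, with the same two pendant matrices after renaming the states at the neighbor.
\item If $P'$ fits a chain $a_1,\dots,a_5$ of $T$, then $a_2,a_3,a_4$ is a chain of $T'$. After renaming states, the two classes have the same $M_{a_2}$ and $M_{a_4}$, and the same distribution at $a_3$ given the states at the neighbors of $a_2$ and $a_4$.
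\item If $a_1,\dots,a_k$ is a chain of $T$ with $k\ge6$, and $P'$ fits every five consecutive leaves, then $a_2,\dots,a_{k-1}$ is a chain of $T'$, and the two-port piece it spans has the same law in both classes.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Y=\{a,b\}$. By Lemma \ref{lem:rank}, $\ell_{T'}(Y)=1$ and the two spaces are equal. So $Y$ is a cherry of $T'$. The space $U_P(Y)$ has basis $M_a(z)\otimes M_b(z)$, with $z$ ranging over the states. Since $M_a$ and $M_b$ are nonsingular, these are its only rank-one elements with entries summing to 1. They determine the two matrices up to a simultaneous reordering of rows.

(b) First consider any chain $Y=(a,b,d)$ of $T$ that $P'$ fits, and suppose that $\ell_{T'}(Y)\ne1$. We show that the conclusion of (b) holds for $Y$.

Since $\ell_T(Y)=2$, we get $\ell_{T'}(Y)=2$ and $U_{P'}(Y)=U_P(Y)$. Equality passes to pairs in $Y$, so $Y$ contains no cherry of $T'$. An optimal cut for $Y$ divides $T'$ into three parts, and $Y$ is the leaf set either of the two outer parts or of the middle one. The first case would give a cherry. In the second, the subtrees hanging from the path between the cut edges contain no cherry, so are single leaves. Hence $Y$ is a chain of $T'$ in some order.

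The space $U_P(Y)$ has basis
\begin{equation}\label{eq:basis}
M_a(z)\otimes w_{zz'}\otimes M_d(z'),
\end{equation}
where $w_{zz'}$ is the distribution at $b$ given states $z,z'$ at the neighbors of $a,d$. If $N$ and $N'$ are the matrices on the two edges of the path, then $w_{zz'}$ is proportional to $\sum_y N(z,y)N'(y,z')M_b(y)$. So the $w_{zz'}$ are linearly independent when either index is fixed. A rank-one element of $U_P(Y)$ must have coefficients supported on a rectangle of pairs $(z,z')$ on which all $w_{zz'}$ are proportional. This rectangle is a single pair. Thus the tensors \eqref{eq:basis} are the only rank-one elements with entries summing to 1.

These tensors have exactly $\kappa$ different factors at $a$, and likewise at $d$. They have more than $\kappa$ at $b$. Otherwise the set $\{w_{zz'}\}_z$ would not depend on $z'$. Then for $z'\ne z''$ the positive, nonscalar diagonal matrix with entries $N'(y,z')/N'(y,z'')$ would permute a finite set of positive vectors up to scale, which is impossible. So $U_P(Y)$ determines the middle leaf, the rows of $M_a$ and $M_d$, and the $w_{zz'}$. The same description applies to $P'$, which proves the claim.

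It remains to exclude $\ell_{T'}(\{a_2,a_3,a_4\})=1$. If an edge of $T'$ cut off this set, no edge could cut off $\{a_1,a_2,a_3\}$ or $\{a_3,a_4,a_5\}$, so both would be chains of $T'$ in the given order. The cherry inside $\{a_2,a_3,a_4\}$ would then be $\{a_2,a_4\}$. Its neighbor would also be adjacent to the distinct neighbors of $a_1$ and $a_3$, and so have degree four.

(c) Apply (b) to each consecutive triple in $a_2,\dots,a_{k-1}$. The neighbors of these leaves in $T'$ form a walk without backtracking, and hence a path. Each of the $k-2\ge4$ leaves is an end of some triple, so its pendant matrix agrees in the two classes after a renaming of states. The renaming is unique, since the rows are distinct. Pendant matrices are nonsingular, so agreement of the $w_{zz'}$ shows that each interior vertex of the path has the same conditional distribution in both classes, given its two neighbors on the path. A positive distribution is determined by its one-variable conditionals. Hence the laws given the two ends agree.
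\end{proof}

\begin{lemma}\label{lem:count}
Suppose $B\subseteq X$ meets every cherry of $T$. Then all but at most $3|B|$ leaves can be partitioned into at most $3|B|$ chains that are disjoint from $B$. Consequently every tree has at least $n/75$ disjoint windows.
\end{lemma}

\begin{proof}
Let $T$ have $h\le|B|$ cherries. The tree formed by its internal vertices has $h$ vertices of degree one and $h-2$ of degree three. Its vertices of degree two therefore form at most $2h-3$ paths, each giving a chain. Set aside the $2h$ leaves in cherries and the leaves in $B$. At most $2h+|B|$ chains remain.

If $B$ is the union of a maximal family of $N$ disjoint windows, these chains have at most four leaves each. So $n\le15|B|\le75N$.
\end{proof}

The next lemma gives a condition under which two sets of leaves contribute independently to the parsimony score.

\begin{lemma}\label{lem:separate}
Let $Y$ and $W$ be disjoint sets of leaves of a tree $T$, with $|Y|\le5$. Suppose each $y\in Y$ lies in a vertex set $H_y$ that contains no leaf of $W$, has $|\partial H_y|\le2$, and contains at least 13 internal vertices of every path from $y$ to $W$. Then every regular class $P$ on $T$ satisfies
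$$U_P(Y\cup W)=U_P(Y)\otimes U_P(W).$$
\end{lemma}

\begin{proof}
By Lemma \ref{lem:rank}, it suffices to show $\ell_T(Y\cup W)\ge\ell_T(Y)+\ell_T(W)$. Let $F$ be an optimal vertex set for $Y\cup W$. If no component of $F$ meets both $Y$ and $W$, the inequality follows, since different components have disjoint boundaries.

Suppose instead that $F$ contains a path from $y\in Y$ to $W$, and let $G=F\cap H_y$. A connected set with $p$ internal vertices and $q$ leaves has $p-q+2$ boundary edges. So $|\partial G|\ge13-5+2=10$. At most two of these edges lead to $F\setminus G$. Removing $G$ from $F$ therefore removes at least eight boundary edges and creates at most two. Putting back the leaves of $G$ creates at most five more. This contradicts the optimality of $F$.
\end{proof}

The following proposition is the main step. It concerns a tensor that satisfies many local linear constraints, and classes that violate them. If the violations of each class are spread thinly enough, the classes cannot combine to give the tensor. Set
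$$L=2^{20},\qquad \varepsilon=2^{-17}L^{-3}.$$

\begin{prop}\label{prop:load}
Let $B,Y_1,\dots,Y_N$ be disjoint subsets of $X$ with $1\le|Y_i|\le5$. Let $U_i\subseteq V^{\otimes Y_i}$ be subspaces, and $\omega$ a functional on $B$ (the scalar 1 if $B=\emptyset$). For each of finitely many regular classes $P_c$, put
$$I_c=\{i: U_{P_c}(Y_i)\not\subseteq U_i\},\qquad k_c=|I_c|.$$
Suppose that $k_c\ge\max(1,|B|/\varepsilon)$ for every $c$, and that
\begin{equation}\label{eq:load}
\sum_{c\,:\,i\in I_c}\frac1{k_c}\le\varepsilon\qquad\text{for every } i.
\end{equation}
If $S$ is a linear combination of the $P_c$ with $U_{\omega S}(Y_i)\subseteq U_i$ for all $i$, then $\omega S=0$.
\end{prop}

\begin{proof}
Suppose $\omega S\ne0$. We construct a functional on $X$ that vanishes on every $P_c$ but not on $S$. Call the $Y_i$ \emph{blocks}. For each $c$ and each $i\in I_c$, choose a functional $\theta_{c,i}$ on $Y_i$ that vanishes on $U_i$ and has $\theta_{c,i}P_c\ne0$. Then choose positive vectors $\lambda_a$, $a\in X$, such that
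\begin{equation}\label{eq:lambda}
\lambda_{X\setminus B}\,\omega S\ne0,\qquad \lambda_{X\setminus Y_i}\,\theta_{c,i}P_c\ne0\quad\text{for all $c$ and all } i\in I_c.
\end{equation}
This is possible because we need only avoid the zeros of finitely many nonzero polynomials.

\smallskip
\emph{Step 1: Regions in one tree.} Fix $c$, let $T$ be its tree, and put $k=k_c$. Let $D$ be the union of the blocks $Y_i$ with $i\in I_c$, so $|D|\le5k$. There is a set $Z$ of at most $10k/L$ internal vertices such that each component of $T-Z$ contains at most $L$ leaves of $D$ and has at most two boundary edges. The construction is standard \citep[cf.][]{Fomin2012}. Root $T$ at an internal vertex. Repeatedly select a lowest vertex with more than $L$ remaining leaves of $D$ below it, and cut off its subtree. This selects at most $|D|/L$ vertices. Adding the most recent common ancestors of all pairs at most doubles their number, and leaves each component with at most one boundary edge going up and one going down.

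For $i\in I_c$, consider the at most five components of $T-Z$ that meet $Y_i$. The \emph{region} $R_{c,i}$ is the union of all blocks $Y_j$, $j\in I_c$, that meet these components. It has at most $5L$ blocks and $25L$ leaves. The \emph{shadow} $\Omega_{c,i}$ consists of $R_{c,i}$ and all leaves of $T$ in these components. A given leaf lies in $\Omega_{c,i}$ for at most $6L$ values of $i$: at most $L$ through its component, and at most $5L$ through its block.

Each interior vertex of a path has a side branch, attached by its third edge. Call $y\in D$ \emph{exposed} if, on some path from $Z$ to $y$, at most 13 side branches contain a leaf of $D$. From a vertex of $Z$, at most $2^{13}$ leaves of $D$ can be reached in this way in each of the three directions. So at most $3\cdot2^{13}\cdot10k/L<k/4$ leaves are exposed.

Call $i\in I_c$ \emph{admissible} if $Y_i$ has no exposed leaf and $\Omega_{c,i}\cap B=\emptyset$. Since $6L|B|\le k/4$, at least $k/2$ indices are admissible.

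\smallskip
\emph{Step 2: Choosing compatible regions.} Independently for each class $c$, choose an admissible $i(c)$ uniformly at random. Write $R_c$ and $\Omega_c$ for its region and shadow. Any given leaf lies in $\Omega_c$ with probability at most $12L/k_c$.

For $d\ne c$, say $R_d$ is \emph{visible} to $c$ if it contains a block $Y_j$ with $j\in I_c$. This has probability at most $12L|I_c\cap I_d|/k_d$. Let $E_{c,d}$ be the event that $R_d$ is visible to $c$ and meets $\Omega_c$. Conditioning on $R_d$ gives
$$\Pr(E_{c,d})\le\frac{12L|I_c\cap I_d|}{k_d}\cdot25L\cdot\frac{12L}{k_c}=3600L^3\,\frac{|I_c\cap I_d|}{k_ck_d}.$$
By \eqref{eq:load}, for each $c$,
$$\sum_d\frac{|I_c\cap I_d|}{k_ck_d}=\frac1{k_c}\sum_{j\in I_c}\ \sum_{d\,:\,j\in I_d}\frac1{k_d}\le\varepsilon .$$
So the probabilities of all events that share an index with $E_{c,d}$, including itself, sum to at most $14400L^3\varepsilon<1/8$. The event $E_{c,d}$ is mutually independent of all the other events.

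The Lov\'asz local lemma \citep[Lemma 5.1.1]{AlonSpencer} says that the events can all be avoided if there are numbers $x_E\in[0,1)$ with $\Pr(E)\le x_E\prod(1-x_{E'})$, the product being over the other events on which $E$ depends. Here $x_E=2\Pr(E)$ works. Fix a choice for which no $E_{c,d}$ occurs.

The regions are then pairwise disjoint, since two regions that met would share a block, and $E_{c,d}$ would occur. Let $W_c$ be the union of $B$ and all regions visible to $c$. Then $W_c\cap\Omega_c=\emptyset$.

\smallskip
\emph{Step 3: A functional for each class.} Fix $c$, and write $Y=Y_{i(c)}$, $\theta=\theta_{c,i(c)}$, $R=R_c$, and $W=W_c$. Put
$$P'_c=\lambda_{X\setminus(R\cup W)}P_c,\qquad \widetilde U_c=\bigotimes_{Y_j\subseteq R}U_j\subseteq V^{\otimes R}.$$
We claim that
\begin{equation}\label{eq:disjoint}
U_{P'_c}(R)\cap\widetilde U_c=0 .
\end{equation}
Since $\theta$ annihilates $\widetilde U_c$, it is enough to show that it annihilates no nonzero element of $U_{P'_c}(R)$. By \eqref{eq:lambda}, $\theta P'_c\ne0$. This settles the case $W=\emptyset$.

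Otherwise we apply Lemma \ref{lem:separate} to the induced tree $T'=T|_{R\cup W}$. For $y\in Y$, let $K$ be the component of $T-Z$ containing $y$, and $H_y$ the set of vertices of $T'$ in $K$. Then $H_y$ contains no leaf of $W$, and has at most two boundary edges in $T'$. A path from $y$ to $W$ must reach $Z$. Before it does, it passes at least 14 side branches containing leaves of $D$. At most one of these contains the other boundary edge of $K$. The rest lie within $K$, and so contain leaves of $R$. Their points of attachment are at least 13 internal vertices of $T'$ in $H_y$.

By Lemmas \ref{lem:rank}(b) and \ref{lem:separate}, we get $U_{P'_c}(Y\cup W)=U_{P'_c}(Y)\otimes U_{P'_c}(W)$. A nonzero element of $U_{P'_c}(R)$ has the form $\xi P'_c$, where $\xi$ is a functional on $W$ that is nonzero on $U_{P'_c}(W)$. Then $\theta\otimes\xi$ is nonzero on the tensor product, so $\theta\xi P'_c\ne0$. This proves \eqref{eq:disjoint}.

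By \eqref{eq:disjoint}, there is a functional $\psi_c$ on $R_c$ that vanishes on $U_{P'_c}(R_c)$ and agrees with $\lambda_{R_c}$ on $\widetilde U_c$.

\smallskip
\emph{Step 4: Combining the functionals.} Let $\Psi$ be the tensor product of $\omega$, all the $\psi_d$, and the $\lambda_a$ for all taxa outside $B$ and the regions.

For each $d$ we have $U_{\omega S}(R_d)\subseteq\widetilde U_d$. So in evaluating $\Psi S$ we may replace every $\psi_d$ by $\lambda_{R_d}$, and \eqref{eq:lambda} gives $\Psi S\ne0$.

Now fix $c$. If $d\ne c$ and $R_d$ is not visible to $c$, then $U_{P_c}(R_d)\subseteq\widetilde U_d$. So in evaluating $\Psi P_c$ we may replace each such $\psi_d$ by $\lambda_{R_d}$. What remains is the product of $\psi_c$ and a functional on $W_c$, applied to $P'_c$. This is zero. Thus $\Psi$ vanishes on every $P_c$ but not on their linear combination $S$, a contradiction.
\end{proof}

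\begin{proof}[Proof of Theorem \ref{thm:local}]
Consider an indecomposable identity \eqref{eq:identity}, and let $T_1$ be the tree of $P_1$. Call a window $Y$ of $T_1$ \emph{defective} if $U_{P_c}(Y)\not\subseteq U_{P_1}(Y)$ for some $c$.

If a cherry is not defective, then by Lemma \ref{lem:window}(a) it is a piece common to all classes. Replace it by its port, regarded as a new taxon. The new classes are regular, and by Proposition \ref{prop:lift} they satisfy the same indecomposable identity. A common decomposition of the new classes gives one of the old classes with the same number of pieces. Repeat this step as long as possible. If only three taxa remain, we are done. So we may assume that every cherry of $T_1$ is defective.

Let $Y_1,\dots,Y_N$ be a maximal family of disjoint defective windows, and define $U_i=U_{P_1}(Y_i)$ and $I_c$ as in Proposition \ref{prop:load}. We first bound $N$.

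For a nonempty $J\subseteq\{1,\dots,N\}$, let $G$ be the set of classes $c$ with $I_c\cap J\ne\emptyset$. This set is nonempty and omits class 1. By indecomposability,
$$S=\sum_{c\in G}a_cP_c=-\sum_{c\notin G}a_cP_c\ne0 .$$
The second expression shows that $U_S(Y_i)\subseteq U_i$ for all $i\in J$. Apply Proposition \ref{prop:load} to the classes in $G$ and the blocks in $J$, with $B=\emptyset$. Its conclusion fails, so some $j\in J$ has
$$\sum_{c\,:\,j\in I_c}\frac1{|I_c\cap J|}>\varepsilon .$$
Let $h(k)=1+\frac12+\cdots+\frac1k$, with $h(0)=0$. The left side above is exactly the decrease in $\sum_c h(|I_c\cap J|)$ when $j$ is removed from $J$. Starting from $J=\{1,\dots,N\}$ and removing one index at a time, we obtain
$$\varepsilon N\le m\,h(N)\le m(1+\ln N).$$
Since $m\ge2$, this gives $N\le Cm\log m$ for an absolute constant $C$.

The set $B=Y_1\cup\dots\cup Y_N$ meets every defective window, and hence every cherry of $T_1$. Apply Lemma \ref{lem:count}. If one of the resulting chains has at least six leaves, then by Lemma \ref{lem:window}(c) all but its two end leaves span a piece common to all classes. Take these pieces, and make every other leaf a piece by itself. Chains of at least four leaves with disjoint leaf sets share no vertex, so the pieces are vertex-disjoint in every tree. Each chain of Lemma \ref{lem:count} contributes at most five pieces. The total is at most $3|B|+15|B|\le90N$.
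\end{proof}

\medskip

For Theorem \ref{thm:gtr}, we need to know that renaming states cannot disguise a rate matrix.

\begin{lemma}\label{lem:rate}
Let $Q$ and $Q'$ be normalized, irreducible, reversible rate matrices, and $t,t'>0$. If $\exp(tQ)$ and $\exp(t'Q')$ agree up to the order of their rows, then $Q=Q'$.
\end{lemma}

\begin{proof}
Let $M=\exp(tQ)$. The matrix $A=\diag(\pi)M$ is symmetric and positive definite, with positive entries. So $A_{ij}<\sqrt{A_{ii}A_{jj}}$ for $i\ne j$. It follows that any nontrivial reordering of the rows of $M$ strictly decreases the product of its diagonal entries. The same holds for $\exp(t'Q')$, so the two matrices are equal. Both $tQ$ and $t'Q'$ are diagonalizable with real eigenvalues, so each is obtained from $M$ by taking logarithms of its eigenvalues.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gtr}]
Take $C_2=375(1+1/\varepsilon)$. Write the equality of the mixtures as an identity \eqref{eq:identity}, and let $G$ be the set of classes with rate matrix $Q$. Suppose that $S=\sum_{c\in G}a_cP_c$ is not zero.

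Consider pairs of a set $B\subseteq X$ and a functional $\omega$ on $B$ such that $\omega S\ne0$ and $|B|$ is at most five times the number of $c\in G$ with $\omega P_c=0$. The empty set gives one such pair. Choose a pair for which this number of classes is largest. Then $|B|\le5m$, and some $d\in G$ has $\omega P_d\ne0$.

Every window $Y$ of the tree of $P_d$ that is disjoint from $B$ satisfies $U_{\omega S}(Y)\subseteq U_{P_d}(Y)$. Otherwise some functional $\theta$ on $Y$ would annihilate $P_d$ but not $\omega S$, and $\omega\otimes\theta$ would contradict our choice. By Lemma \ref{lem:count}, there are $N\ge n/75-5m\ge5m/\varepsilon$ disjoint such windows $Y_i$. Put $U_i=U_{P_d}(Y_i)$.

If a class $c\notin G$ had $U_{P_c}(Y_i)\subseteq U_i$, then by Lemma \ref{lem:window} it would share a pendant matrix with $P_d$, up to the order of rows. Lemma \ref{lem:rate} forbids this. So $k_c=N$ for every $c\notin G$, and these classes satisfy the hypotheses of Proposition \ref{prop:load}. Since $S=-\sum_{c\notin G}a_cP_c$, we conclude that $\omega S=0$, a contradiction.
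\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gtr}]
By Theorem \ref{thm:gtr}, the two mixtures use the same rate matrices with the same total weights. Moreover, each class $P$ of the first is a mixture $\sum_c w_cP_c$ of those classes of the second that have its rate matrix $Q$. Let $X_a$ denote the state at leaf $a$.

Suppose $Q$ is not equal-input. Then it has two distinct nonzero eigenvalues $-\mu$ and $-\nu$. If $u$ is an eigenvector for $-\mu$ of unit norm in $L^2(\pi)$, then $\ee[u(X_a)u(X_b)]=e^{-\mu\delta}$, where $\delta$ is the distance between $a$ and $b$. So the distances $\delta$ in $P$ and $\delta_c$ in $P_c$ satisfy
$$\sum_c w_ce^{-\mu\delta_c}=e^{-\mu\delta},\qquad\sum_c w_ce^{-\nu\delta_c}=e^{-\nu\delta}.$$
The equality case of Jensen's inequality gives $\delta_c=\delta$ for all $c$. This holds for every pair of leaves, so the trees and branch lengths agree.

Suppose $Q$ is equal-input. We use a linear invariant of the type introduced by \citet{Lake1987}; see \citet{CasSteel2017}. Since $\kappa\ge4$, there are nonzero vectors $u,v$ with disjoint supports and mean zero under $\pi$. Both are eigenvectors of $Q$. For any four taxa, labeled $1,2,3,4$, consider
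$$\ee[u(X_1)v(X_2)u(X_3)v(X_4)].$$
This is zero in a class displaying $12|34$ or $14|23$, because $uv=0$. In a class displaying $13|24$, it is a positive multiple of $\ee[u(z)^2v(z')^2]$, where $z,z'$ are the states at the ends of the central path, and so is positive. Thus every quartet displayed by some $P_c$ is displayed by $P$, and the trees agree.
\end{proof}

\medskip

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We work with rate matrices having fixed eigenvectors, and do not normalize them.

Take an orthogonal matrix $O$, with rows indexed by states and columns by $0,\dots,\kappa-1$, such that $O_{10}=0$, the rest of column 0 is positive, and the rest of row 1 has no zero entry. Such a matrix exists because $\kappa\ge3$. Perturb $O$ within the orthogonal group so that $O_{10}$ is small and positive. Put $\pi_z=O_{z0}^2$ and $u_i(z)=O_{zi}/O_{z0}$. The $u_i$ are orthonormal in $L^2(\pi)$, and $u_0=\mathbf 1$. Let
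$$\mu_{ijkl}=\sum_z\pi_z\,u_i(z)u_j(z)u_k(z)u_l(z).$$
If at least three indices are nonzero, the term $z=1$ is unbounded as $O_{10}\to0$, while the others stay bounded. So we may assume $\mu_{ijkl}\ne0$ in all these cases.

For $x\in(0,1)^{\kappa-1}$, let $M(x)$ be the matrix with eigenvectors $u_i$ and eigenvalues $1,x_1,\dots,x_{\kappa-1}$, and let $Q(x)=\log M(x)$. The map $M$ is affine, and
$$\exp(tQ(x))=M(\gamma_x(t)),\qquad\text{where }\gamma_x(t)=(x_1^t,\dots,x_{\kappa-1}^t).$$
If all $x_i$ are equal, $Q(x)$ is an equal-input rate matrix. Fix $x$ with distinct entries close to such a point. Then $Q(x')$ is a reversible rate matrix, with positive off-diagonal entries and stationary distribution $\pi$, for all $x'$ near $x$.

\smallskip
(a) Let $P(s)$ be the class with matrix $M(x_1+s,x_2,\dots,x_{\kappa-1})$ on each of the $2n-3$ edges. It is reversible for small $s$, and different values of $s$ give rate matrices that are not proportional. Since $P(s)$ is a polynomial in $s$ of degree at most $2n-3$, for small $\sigma>0$ we have
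$$\sum_{j=0}^{2n-2}(-1)^j\binom{2n-2}{j}P(j\sigma)=0 .$$
The terms with $j$ even and with $j$ odd, once normalized, give the two mixtures.

\smallskip
(b) The trees $T$ and $T'$ differ in a quartet consisting of a central edge and its four adjacent edges. They share the other $E=2n-8$ edges, which we direct away from the quartet. The distribution at the leaves is a multilinear function of the $E$ matrices on these edges and the joint distribution at the four tips of the quartet. The model to be mimicked has rate matrix $Q(x)$ on $T$. Its central edge has a small length $\eta$, and all its other edges have length 1.

We first decompose the $E$ outer edges. The points $\gamma_x(1),\dots,\gamma_x(\kappa)$ are affinely independent, by the Vandermonde determinant. Let $y$ be their barycenter, and put
$$x(s)=x+s(x-y),\qquad y(s)=y+s(x-y).$$
Let $\Delta(s)$ be the simplex with vertices $\gamma_{x(s)}(1),\dots,\gamma_{x(s)}(\kappa)$. Choose $s_0\in(0,1)$ so small that, for $0\le s\le s_0$, the matrix $Q(x(s))$ is a rate matrix as above and $y(s)$ is interior to the nondegenerate simplex $\Delta(s)$. The point $x(s)$ is a vertex of $\Delta(s)$, and $x=(1-s)x(s)+s\,y(s)$. So $x$ is interior to $\Delta(s)$ whenever $0<s\le s_0$.

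Let $A_e(s)$ be the tensor product of $E$ matrices, with $M(y(s))$ in position $e$ and $M(x(s))$ in all other positions. Since $x'(s)=x(s)-y(s)$, the derivative of $e^{-Es}M(x(s))^{\otimes E}$ is $-e^{-Es}\sum_eA_e(s)$. Therefore
$$M(x)^{\otimes E}=e^{-Es_0}M(x(s_0))^{\otimes E}+\int_0^{s_0}e^{-Es}\sum_eA_e(s)\,ds .$$
Each $A_e(s)$ is a polynomial of degree at most $E$. Gaussian quadrature for the weight $e^{-Es}$ replaces the integral, exactly, by a positive combination of values at $E$ points of $(0,s_0)$. Now write each $y(s)$ as a convex combination of the vertices of $\Delta(s)$. This expresses $M(x)^{\otimes E}$ as a positive combination of at most $1+\kappa E^2$ terms of the form
\begin{equation}\label{eq:terms}
\bigotimes_e\exp\bigl(t_e\,Q(x(s))\bigr),\qquad t_e\in\{1,\dots,\kappa\},\quad0<s\le s_0 .
\end{equation}

It remains to treat the quartet, for each of the finitely many values of $s$ that occur. We perturb a mixture of star trees, in the spirit of \citet{Matsen2008}. Describe a distribution on the four tips by the coordinates $\ee[u_i(X_1)u_j(X_2)u_k(X_3)u_l(X_4)]$, and let $\mathcal A$ be the linear space in which a coordinate vanishes whenever $\mu_{ijkl}=0$. Such a coordinate has either one nonzero index, or two different nonzero indices. Hence $\mathcal A$ contains every quartet distribution with rate matrix $Q(x)$ or $Q(x(s))$, of any topology.

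A star with matrices $M(x^1),\dots,M(x^4)$ has coordinates $\mu_{ijkl}\,x^1_ix^2_jx^3_kx^4_l$, where an entry with index 0 is read as 1. So the $\kappa^4$ stars with rate matrix $Q(x(s))$ and edge lengths in $\{1,\dots,\kappa\}$ span $\mathcal A$. Because $x$ is interior to $\Delta(s)$, the star with $M(x)$ on all four edges is a combination of them with strictly positive weights.

Both spanning and positivity of the weights persist under small perturbations within $\mathcal A$. Give the latter star a central edge of length $\eta$, resolved as in $T$. Give each of the $\kappa^4$ stars a central edge of length $\eta$, resolved as in $T'$. For sufficiently small $\eta>0$, and for all the values of $s$ at once, the quartet of the model on $T$ is then a positive combination of $\kappa^4$ quartets of $T'$ with rate matrix $Q(x(s))$.

Substitute this combination into each term \eqref{eq:terms}, using the value of $s$ belonging to that term. Every resulting class is reversible and on $T'$. The weights are positive, and sum to 1 since all terms are probability distributions. The number of classes is at most $\kappa^4(1+\kappa E^2)\le4\kappa^5n^2$.
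\end{proof}

\end{document}
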